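\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,stmaryrd,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\PDL}{\ensuremath{\mathit{fPDL}_\triangle}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\cmp}[1]{\llbracket #1\rrbracket}
\newcommand{\fm}[1]{\mathit{#1}}
\newcommand{\lex}{\mathrm{lex}}
\newcommand{\ty}{\mathsf{t}}

\begin{document}
\sloppy

\title{Limits of Positive Fuzzy Modal Logics in Capturing Preservation under Crisp Simulations and Crisp Directed Simulations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In fuzzy propositional dynamic logic with the Baaz projection, positive existential formulas are preserved under crisp simulations, and positive formulas under crisp directed simulations. We study the converses, allowing positive formulas to use arbitrary monotone connectives and fixpoints. Over finite systems and for a continuous t-norm, every formula preserved under simulations has a positive equivalent if and only if the t-norm is the G\"odel one. For directed simulations over finite systems, the converse fails for every left-continuous t-norm. Over arbitrary or image-finite systems, and for every continuous t-norm other than the G\"odel one, the formulas preserved under directed simulations have no syntax: no analytic set of them contains an equivalent of each. For the {\L}ukasiewicz and product t-norms with rational constants, no recursively enumerable set does. The negative results use at most two state labels and nine actions.
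\end{abstract}

\section{Introduction}

Simulation and directed simulation order the states of a labeled transition system by what can be observed at them. A simulating state carries at least the labels of the simulated one and can match each of its transitions. In a directed simulation, transitions must be matched in both directions. A classical modal formula is preserved under simulations exactly when it is equivalent to a positive existential formula~\cite{BRV}. It is preserved under directed simulations exactly when it is equivalent to a positive formula~\cite{KdR}. The harder halves of these theorems justify the positive syntax: by restricting specifications to it, one loses no property that the relations transfer.

For {\em fuzzy labeled transition systems} (FLTSs) and similar structures, logical characterizations of simulations appear in \cite{PLC,WD,NN,N26}. Expressive completeness, up to approximation, is known for a fuzzy modal logic with respect to a bisimulation distance~\cite{WSPK}. The works closest to our subject are the following.

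In~\cite{NN} Nguyen and Nguyen considered \PDL, fuzzy propositional dynamic logic with the Baaz projection, over any left-continuous t-norm. They showed that, between witnessed FLTSs, its positive existential fragment is preserved under crisp simulations and its positive fragment under crisp directed simulations. They also proved Hennessy-Milner theorems, by which the logical preorders on finite FLTSs are the same for all t-norms. In~\cite{N26} Nguyen obtained preservation and Hennessy-Milner theorems for fuzzy directed simulations.

In~\cite{DH} D'Agostino and Hollenberg proved the Lyndon and {\L}o\'s-Tarski theorems for the two-valued $\mu$-calculus. In particular, a classical PDL formula that is monotone in a proposition has an equivalent that is positive in it, once fixpoints are allowed. In~\cite{Dv} Dvorkin derived positivity from Lyndon interpolation for normal modal logics and showed that it fails between K4.3 and S4.3.

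Outside modal logic, monotonicity and positivity were separated by Ajtai and Gurevich~\cite{AG} for first-order logic on finite structures, by Kuperberg~\cite{Ku} on finite words, and by Dougherty~\cite{Do} for levels of the Borel hierarchy.

A Hennessy-Milner theorem separates one pair of states at a time. It does not say whether a preserved formula can be rewritten as a positive one, and to our knowledge this question has not been answered for \PDL. Small defects of a fragment, such as a missing monotone connective, are easy to repair. The real question is whether any repair succeeds. We prove the following.
\begin{itemize}
\item Enlarge the positive fragment by all monotone connectives and by least and greatest fixpoints. For a continuous t-norm, this language expresses over finite FLTSs all formulas preserved under simulations between finite FLTSs if and only if the t-norm is the G\"odel one (Theorems~\ref{th:neg} and~\ref{th:godel}).
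\item For directed simulations between finite FLTSs, the same language is insufficient for every left-continuous t-norm (Theorem~\ref{th:neg}).
\item For directed simulations between arbitrary or image-finite FLTSs, and a continuous t-norm other than the G\"odel one, no analytic set of preserved formulas of \PDL\ is expressively complete. For the {\L}ukasiewicz and product t-norms with rational constants, no recursively enumerable set is (Theorem~\ref{th:nosyntax}). This excludes every grammar, whether or not it is based on positivity.
\end{itemize}

Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:fin} proves the first two results and Section~\ref{sec:all} the third. Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prel}

\subsection{Fuzzy Operators}

Throughout, $\otimes$ is a left-continuous t-norm and $\Rightarrow$ its residuum, so $e\otimes u\le v$ iff $u\le(e\Rightarrow v)$. The G\"odel t-norm is $\min$. {\em Monotone} means non-decreasing, and tuples are ordered coordinatewise. Left-continuity gives
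\begin{equation}\label{eq:lc}
e>t \ \text{ implies }\ e\otimes s>t \ \text{ for all $s$ close enough to }1.
\end{equation}

By the Mostert-Shields theorem~\cite{KMP}, a continuous t-norm other than $\min$ is isomorphic on some interval to the {\L}ukasiewicz or the product t-norm. Hence, for each integer $K\ge1$, it has a {\em scale}: a continuous, strictly decreasing map $\iota:[0,K]\to(0,1]$ with
\begin{equation}\label{eq:scale}
\iota(u)\otimes\iota(v)=\iota(u+v)\quad\text{for } u+v\le K .
\end{equation}
For these two t-norms we take $\iota(u)=1-u/(K+1)$ and $\iota(u)=2^{-u}$, respectively. In general we compose one of these maps with the isomorphism.

\subsection{FLTSs and Crisp Simulations}

Fix finite sets $\Sigma_A$ of actions and $\Sigma_L$ of state labels. For the negative results we assume that $\Sigma_L$ contains $p,q$ and that $\Sigma_A$ contains $\varrho,\sigma$ and, in Section~\ref{sec:all}, also $\tau,\nu_1,\ldots,\nu_6$.

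An FLTS $\mS=\dia{S,\delta,L}$ consists of a non-empty set of states and maps $\delta:S\times\Sigma_A\times S\to[0,1]$ and $L:S\to[0,1]^{\Sigma_L}$. Its {\em transitions} are the triples of positive degree. It is {\em image-finite} (resp.\ {\em deterministic}) if each state has finitely many transitions (resp.\ at most one) for each action.

A relation $Z\subseteq S\times S'$ is a (crisp) {\em simulation} between $\mS$ and $\mS'$ if, whenever $Z(x,x')$ holds,
\begin{itemize}
\item $L(x)\le L'(x')$, and
\item for each transition $(x,\lambda,y)$ there is $y'$ with $Z(y,y')$ and $\delta(x,\lambda,y)\le\delta'(x',\lambda,y')$.
\end{itemize}
It is a (crisp) {\em directed simulation} if, in addition,
\begin{itemize}
\item for each transition $(x',\lambda,y')$ there is $y$ with $Z(y,y')$ and $\delta'(x',\lambda,y')\le\delta(x,\lambda,y)$.
\end{itemize}

\subsection{The Logic \PDL}

Formulas are built from constants $a\in[0,1]$ and state labels by $\triangle$, $\land$, $\lor$, $\to$, $\dia{\alpha}$ and $[\alpha]$. Programs $\alpha$ are regular expressions, written with $\circ$, $\cup$ and ${}^*$, over actions and tests $\varphi?$.

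We write $\varphi(x)$ for the value of $\varphi$ at a state $x$, adding the FLTS as a superscript when necessary. Labels are evaluated by $L$. The connectives $\land,\lor,\to$ denote $\min,\max,\Rightarrow$, and $\triangle$ sends $1$ to $1$ and all other values to $0$. A {\em run} of $\alpha$ is a word of the language of $\alpha$ together with a matching sequence of states, in which tests do not change the state. Its {\em weight} is the $\otimes$-product of the degrees of its action steps and the values of its tests. Let $\alpha(x,y)$ be the supremum of the weights of runs from $x$ to $y$, and
\begin{align*}
(\dia{\alpha}\varphi)(x)&=\sup\nolimits_y\,(\alpha(x,y)\otimes\varphi(y)),\\
([\alpha]\varphi)(x)&=\inf\nolimits_y\,(\alpha(x,y)\Rightarrow\varphi(y)).
\end{align*}
Since $\otimes$ distributes over suprema, this is the semantics of~\cite{NN}, and both modalities can equally be evaluated over individual runs. An FLTS is {\em witnessed} if all these suprema and infima, when taken over non-empty sets, are attained. We require this for the whole language, whereas \cite{NN} needs it only for a fragment. Finite FLTSs are witnessed.

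A formula is {\em crisp} if it takes only the values $0$ and $1$, and then $x\models\varphi$ means $\varphi(x)=1$. We use the abbreviations
\[
\lnot\varphi=(\varphi\to0),\quad \varphi\otimes\psi=\dia{\varphi?}\psi,\quad \alpha^+=\alpha\circ\alpha^*,
\]
and the crisp comparisons $\cmp{\varphi\le\psi}=\triangle(\varphi\to\psi)$ and $\cmp{\varphi<\psi}=\lnot\cmp{\psi\le\varphi}$.

A formula $\varphi$ is {\em preserved} under (directed) simulations between FLTSs of a class if $\varphi(x)\le\varphi(x')$ for all pairs in such relations. Two formulas are {\em equivalent} over a class if they have equal values at all states of its members. A formula or program is {\em label-free} if no element of $\Sigma_L$ occurs in it.

\begin{lemma}\label{lem:transfer}
Let $Z$ be a directed simulation with $Z(x,x')$. Every label-free formula has the same value at $x$ and $x'$. If $\alpha$ is label-free and $\alpha(x,y)>t\ge0$, then $\alpha(x',y')>t$ for some $y'$ with $Z(y,y')$, and symmetrically.
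\end{lemma}

\begin{IEEEproof}
Use simultaneous induction. If the tests of $\alpha$ have equal values at related states, then each run of positive weight on either side is matched step by step, through related states, by a run of at least that weight. This gives the claim for $\alpha$ and the induction steps for $\dia{\alpha}$ and $[\alpha]$. The other steps are immediate.
\end{IEEEproof}

\section{Preservation between Finite FLTSs and Positive Fixpoint Formulas}\label{sec:fin}

We begin this section with a very liberal notion of positive formula. We then show that it misses some preserved formulas, and end with the case in which it suffices.

\subsection{Positive Fixpoint Formulas}

\begin{definition}
{\em Positive fixpoint formulas} are the closed expressions generated from state labels and variables $X$ by
\[
f(\psi_1,\ldots,\psi_k),\quad \Diamond^g_\lambda\psi,\quad \Box^g_\lambda\psi,\quad \mu X.\psi,\quad \nu X.\psi .
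\]
Here $\lambda\in\Sigma_A$, $f:[0,1]^k\to[0,1]$ is any monotone function ($k\ge0$), and $g:[0,1]^2\to[0,1]$ is any function monotone in its second argument. The values of $\Diamond^g_\lambda\psi$ and $\Box^g_\lambda\psi$ at $x$ are the supremum and the infimum of $g(\delta(x,\lambda,y),\psi(y))$ over the transitions $(x,\lambda,y)$. The binders denote least and greatest fixpoints in $[0,1]^S$. A formula is {\em existential} if it has no $\Box$ and each of its functions $g$ is monotone in both arguments.
\end{definition}

The functions need not be continuous or computable. Existential formulas are preserved under simulations, by induction on formulas and on the approximants of fixpoints.

The positive fragment of~\cite{NN} allows implications $a\to\varphi$ with constant $a$, tests $\chi?$ in diamonds and tests $(\chi\to a)?$ in boxes, with $\chi$ positive. It translates into positive fixpoint formulas. Indeed, $\dia{\lambda}$ and $[\lambda]$ are $\Diamond^\otimes_\lambda$ and $\Box^\Rightarrow_\lambda$, and $\circ$ and $\cup$ are eliminated as usual. Tests become the monotone connectives $\chi\otimes\psi$ and $(\chi\Rightarrow a)\Rightarrow\psi$. Iteration becomes $\mu X.(\psi\lor\dia{\alpha}X)$ or $\nu X.(\psi\land[\alpha]X)$.

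\subsection{Preserved Formulas without Positive Equivalents}

A {\em chain} is an FLTS with states $0,\ldots,n$ in which every transition leads from some $i$ to $i+1$. We write $e_i\in[0,1]^{\Sigma_A}$ for the degrees from $i$ to $i+1$, with $e_n=0$.

\begin{theorem}\label{th:neg}
In each of the following cases there is a crisp formula of \PDL\ that has the stated property and is not equivalent over chains to any positive fixpoint formula.
\begin{enumerate}
\item The t-norm is left-continuous, and the formula is preserved under directed simulations between witnessed FLTSs. For the G\"odel t-norm, it is so preserved between all FLTSs.
\item The t-norm is continuous and is not $\min$, and the formula is preserved under simulations between witnessed FLTSs.
\end{enumerate}
\end{theorem}

The theorem is the conjunction of Lemmas~\ref{lem:lex}--\ref{lem:s} below. The starting point is that a positive formula reads a chain with a fixed number of monotone real registers.

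\begin{lemma}\label{lem:reg}
For every positive fixpoint formula $\psi$ there are $d$ and a map $F(e,l,v)$ into $[0,1]^d$, monotone in $l\in[0,1]^{\Sigma_L}$ and $v\in[0,1]^d$, with the following property. In any chain, if $v_{n+1}=0$ and $v_i=F(e_i,L(i),v_{i+1})$, then $\psi(i)$ is the first coordinate of $v_i$.
\end{lemma}

\begin{IEEEproof}
We use induction, treating free variables as further labels. For a label take $d=1$. For $f(\psi_1,\ldots,\psi_k)$, concatenate the vectors for the $\psi_j$ and prepend $f$ of their new first coordinates. For $\Diamond^g_\lambda\chi$, prepend to the vector for $\chi$ the value $g(e(\lambda),u)$, where $u$ is the coordinate of $v$ that holds $\chi$; if $e(\lambda)=0$, prepend $0$ instead. The box is the same, with $1$ in place of $0$.

Let $\psi=\mu X.\chi$, and let $F(e,(l,u),v)$ be the map for $\chi$, where $u$ is the value of $X$. Let $\xi(e,l,v)$ be the least fixpoint of $u\mapsto F_1(e,(l,u),v)$. It is monotone in $l$ and $v$, and hence so is
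\[ F'(e,l,v)=F(e,(l,\xi(e,l,v)),v). \]
Let $v_i$ be generated by $F'$. Its first coordinate is $\xi_i=\xi(e_i,L(i),v_{i+1})$. Under the valuation $X(i)=\xi_i$ the map $F$ generates the same vectors, so this valuation is a fixpoint of $\chi$. Let $X^*$ be any fixpoint, with vectors $v^*_i$. If $v^*_{i+1}\ge v_{i+1}$, then
\[ X^*(i)\ge F_1(e_i,(L(i),X^*(i)),v_{i+1}), \]
so $X^*(i)\ge\xi_i$ and $v^*_i\ge v_i$. By downward induction, $(\xi_i)_i$ is the least fixpoint. Greatest fixpoints are dual.
\end{IEEEproof}

For $w=w_1\ldots w_n$ with $n\ge1$, consider chains in which each state $i\ge1$ has $q(i)=w_i$, has all other labels $0$ and, if $i<n$, has a single transition, with action $\varrho$ and degree $1$. Let $c<b$. A crisp formula $\varphi$ is {\em lexicographic on $[c,b]$} if, for each $z\in(c,b)$, one can choose $e_0$ and $L(0)$ so that, for all $n$ and all $w\in[c,b]^n$,
\[ 0\models\varphi\quad\text{iff}\quad w>_\lex z^n . \]
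Here $z^n$ is the constant word. The next lemma is a multidimensional form of Debreu's observation that the lexicographic order has no real-valued representation~\cite{De}.

\begin{lemma}\label{lem:lex}
A lexicographic formula is not equivalent over chains to any positive fixpoint formula.
\end{lemma}

\begin{IEEEproof}
Suppose it is equivalent to $\psi$. Take $d$ from Lemma~\ref{lem:reg} and let $n=d+1$. The vector $v_1$ is a monotone function $V(w)$ of $w\in[c,b]^n$ that does not depend on $z$. For fixed $z$, the value $\psi(0)$ is a monotone function of $V(w)$. Hence
\begin{equation}\label{eq:sep}
w>_\lex z^n>_\lex w' \ \text{ implies }\ V_j(w)>V_j(w')\text{ for some }j .
\end{equation}
For $j\le d$ and $1\le k\le n$, put
\[ A_{jk}(z)=V_j(z^kc^{\,n-k}),\qquad B_{jk}(z)=V_j(z^kb^{\,n-k}). \]
These finitely many monotone functions have a common point of continuity $z\in(c,b)$. Fix $k$ and apply \eqref{eq:sep} to
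\[ w=z^{k-1}(z+\varepsilon)c^{\,n-k},\qquad w'=z^{k-1}(z-\varepsilon)b^{\,n-k}. \]
One index $j=j(k)$ serves for arbitrarily small $\varepsilon>0$, and for these
\[ A_{jk}(z+\varepsilon)\ge V_j(w)>V_j(w')\ge B_{jk}(z-\varepsilon). \]
Thus $A_{jk}(z)\ge B_{jk}(z)$. By monotonicity, $V_{j(k)}$ is constant on the words with prefix $z^k$. It is not constant on those with prefix $z^{k-1}$, as $w$ and $w'$ show. So $j(1),\ldots,j(n)$ are distinct, contradicting $n>d$.
\end{IEEEproof}

Our formulas do not carry the number $z$ along a path. They compare consecutive values instead, and the first change decides the outcome. Let $\zeta=\dia{\sigma}1$ and
\begin{align*}
\fm{rise}&=\triangle\dia{(\cmp{q\le[\varrho]q}?\circ\varrho)^*}\cmp{q<\dia{\varrho}q},\\
\varphi_{ds}&=\cmp{\zeta<1}\land\bigl(\cmp{\zeta<q}\lor(\cmp{\zeta\le q}\land\fm{rise})\bigr).
\end{align*}

\begin{example}
Take a chain with $\varrho$-degrees $1$ and $\zeta(0)=0.5$. The values $0.5,\,0.5,\,0.6,\,0$ of $q$ make $\varphi_{ds}$ true at $0$. Raising the second value to $0.7$ destroys the increase from $0.5$ to $0.6$, but it creates an earlier one, and the formula stays true.
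\end{example}

\begin{lemma}\label{lem:ds}
The formula $\varphi_{ds}$ is lexicographic on $[0,1]$. It is preserved under directed simulations between witnessed FLTSs, and between all FLTSs if $\otimes=\min$.
\end{lemma}

\begin{IEEEproof}
Take $e_0(\varrho)=1$ and $e_0(\sigma)=q(0)=z$, and put $w_0=z$. Then $0\models\varphi_{ds}$ iff $w_0\le\cdots\le w_k<w_{k+1}$ for some $k<n$, that is, iff $w>_\lex z^n$.

Let $Z$ be a directed simulation with $Z(x,x')$ and $x\models\varphi_{ds}$. Put $z=\zeta(x)=\zeta(x')<1$. We have $z\le q(x)\le q(x')$. If $q(x')>z$ we are done, so assume $q(x)=q(x')=z$. Then $x\models\fm{rise}$.

Fix $t\in[z,1)$. There is a $\varrho$-path $x=x_0,\ldots,x_k$ with $q\le[\varrho]q$ at $x_0,\ldots,x_{k-1}$ and $q<\dia{\varrho}q$ at $x_k$. Its degrees can be taken equal to $1$ in the witnessed case, and greater than $t$ in the G\"odel case. Match it by a path $x'=x'_0,\ldots,x'_k$ with $Z(x_i,x'_i)$ and degrees at least as large. The formulas $\dia{\varrho}q$ and $[\varrho]q$ are preserved by $Z$, directly from the definition.

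Suppose that $q(x_i)=q(x'_i)=z$ and $(\dia{\varrho}q)(x'_i)\le z$. Then $(\dia{\varrho}q)(x_i)\le z$, so $i<k$. Hence $z\le([\varrho]q)(x_i)\le([\varrho]q)(x'_i)$, and $x'_i$ passes the test in $\fm{rise}$. If $e\le e'$ are the next degrees on the two paths, then
\[ e\otimes z\le q(x_{i+1}),\qquad e'\otimes q(x'_{i+1})\le z . \]
In both cases this gives $z\le q(x_{i+1})\le q(x'_{i+1})\le z$.

Iterating from $i=0$, we reach some $i\le k$ such that $q<\dia{\varrho}q$ at $x'_i$ and all earlier states pass the test. The weight of this run exceeds $t$. As $t$ was arbitrary, $x'\models\fm{rise}$.
\end{IEEEproof}

Now let $\otimes$ be continuous and different from $\min$. Take a scale with $K=2$ and put $b=\iota(0)$, $c=\iota(1)$. Then
\begin{equation}\label{eq:cancel}
v<v'\le b \text{ and } u\otimes v\ge c\ \text{ imply }\ u\otimes v'>c .
\end{equation}
Indeed, $u,v\ge c$. If $u\le b$, use \eqref{eq:scale}. If $u>b$, then $u\otimes v'\ge b\otimes v'=v'>c$. Define
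\begin{align*}
\hat q&=q\land b,\qquad \fm{up}=\cmp{\hat q<\dia{\varrho}\hat q},\\
\varphi_s&=\cmp{c<p\otimes\hat q}\lor
\cmp{c\le p\otimes\dia{((\lnot\fm{up})?\circ\varrho)^*}(\fm{up}\land\hat q)}.
\end{align*}

\begin{lemma}\label{lem:s}
The formula $\varphi_s$ is lexicographic on $[c,b]$ and is preserved under simulations between witnessed FLTSs.
\end{lemma}

\begin{IEEEproof}
For $z=\iota(u)$ take $e_0(\varrho)=1$, $q(0)=w_0=z$ and $p(0)=\iota(1-u)$. The first disjunct is false at $0$. The second says that $w_0\ge\cdots\ge w_k<w_{k+1}$ and $w_k\ge z$ for some $k<n$, that is, $w>_\lex z^n$.

Let $Z$ be a simulation with $Z(x,x')$ and $x\models\varphi_s$. Suppose the first disjunct fails at $x'$. Then it fails at $x$. So there is a $\varrho$-path $x=x_0,\ldots,x_k$ on which $\fm{up}$ holds exactly at the last position and $u_k\otimes\hat q(x_k)\ge c$. Here $u_i$ is the $\otimes$-product of $p(x)$ and the first $i$ degrees. On any $\varrho$-path,
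\begin{equation}\label{eq:pot}
x_i\not\models\fm{up}\ \text{ implies }\ u_{i+1}\otimes\hat q(x_{i+1})\le u_i\otimes\hat q(x_i).
\end{equation}
Hence $u_i\otimes\hat q(x_i)\ge c$ for all $i\le k$. Take a matching path $x'=x'_0,\ldots,x'_k$, with products $u'_i\ge u_i$. If some $x'_i$ satisfies $\fm{up}$, the first such position witnesses the second disjunct at $x'$. Otherwise
\[ \hat q(x'_k)\ge(\dia{\varrho}\hat q)(x'_k)\ge(\dia{\varrho}\hat q)(x_k)>\hat q(x_k). \]
Then \eqref{eq:pot} and \eqref{eq:cancel} give $p(x')\otimes\hat q(x')\ge u_k\otimes\hat q(x'_k)>c$, contrary to our supposition.
\end{IEEEproof}

\subsection{Simulations under the G\"odel T-Norm}

The exception in the second part of Theorem~\ref{th:neg} is necessary.

\begin{theorem}\label{th:godel}
Let $\otimes=\min$. A formula of \PDL\ is preserved under simulations between finite FLTSs iff it is equivalent over finite FLTSs to an existential positive fixpoint formula.
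\end{theorem}

We reduce to finitely many truth values, in the spirit of the description of monotone order-invariant functions by lattice polynomials~\cite{Ma}. We then make a tree automaton positive, as in~\cite{DH}. The following lemma lets us work with acyclic systems.

\begin{lemma}\label{lem:acyclic}
Let $\varphi$ be preserved under simulations between finite FLTSs. Every state $x$ of a finite FLTS $\mS$ simulates a state $y$ of a finite acyclic FLTS such that $\varphi(y)=\varphi(x)$. The latter FLTS uses only $0$ and values occurring in $\mS$.
\end{lemma}

\begin{IEEEproof}
Let $\mS_N$ have the states $(x,k)$, where $x\in S$ and the {\em level} $k$ is in $\{0,\ldots,N,\infty\}$. Labels are copied from $\mS$. The degrees from $(x,k)$ to $(y,l)$ are those from $x$ to $y$ if $l<k$ or $k=\infty$, and are $0$ otherwise. The projection and the map $x\mapsto(x,\infty)$ are simulations, so $\varphi(x)=\varphi(x,\infty)$.

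We claim that each formula $\psi$ has a bound $k_\psi$, independent of $N$, such that $\psi(x,k)$ is the same for all levels $k\ge k_\psi$. The lemma follows by taking $N=k_\varphi$ and the part of $\mS_N$ reachable from $(x,N)$.

Only the cases $\psi=\dia{\alpha}\chi$ and $\psi=[\alpha]\chi$ need an argument. Let $k_0$ be a common bound for $\chi$ and the tests of $\alpha$. Take a finite automaton for $\alpha$, with $m$ states, and put $k_\psi=k_0+m|S|$. Let $k,k'\ge k_\psi$ and consider a run from $(x,k)$. Project its maximal initial part on levels $\ge k_0$ to pairs of a state of $\mS$ and an automaton state. Removing loops leaves fewer than $m|S|$ steps and does not lower the weight. These steps can be replayed from $(x,k')$ on levels $\ge k_0$, where the tests have the same values. The rest of the run, if any, starts with an action into a level below $k_0$ and can be appended unchanged. The new run has at least the old weight and ends with the same value of $\chi$. By symmetry, $\psi(x,k)=\psi(x,k')$.
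\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:godel}]
Existential formulas are preserved. Conversely, let $\varphi$ be preserved, and let $C$ consist of $0$, $1$ and the constants of $\varphi$. A {\em gap} is an open interval between consecutive elements of $C$. Fix a gap $I$, its midpoint $m$, and points $m^-<m<m^+$ of $I$.

{\em Rounding.} For $a\in I$, let $r_a$ fix $C$, send each other gap to its midpoint, and send $v\in I$ to $m^-$ if $v\le a$ and to $m^+$ if $v>a$. Its finite range $D$ does not depend on $a$. Write $r_a\mS$ for the result of applying $r_a$ to all degrees and labels of $\mS$. If $\mS$ is finite and $a$ does not occur in it, then
\begin{equation}\label{eq:round}
\varphi^{\mS}(x)>a\quad\text{iff}\quad\varphi^{r_a\mS}(x)>m .
\end{equation}
To see this, choose increasing bijections $h^-,h^+$ of $[0,1]$ that fix $C$, send $a$ to $m$, and satisfy $h^-\le r_a\le h^+$ on the finitely many values of $\mS$. They commute with the G\"odel semantics of $\varphi$. Preservation under the identity relation gives
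\[ h^-(\varphi^\mS(x))\le\varphi^{r_a\mS}(x)\le h^+(\varphi^\mS(x)), \]
which proves \eqref{eq:round}.

For each $d\in D$ there is a monotone $f_d$, independent of $a\in I$, such that $f_d(v)>a$ iff $r_a(v)\ge d$. For $d=m^+$ take the identity. For other $d$, the set $\{v\mid r_a(v)\ge d\}$ does not depend on $a$, and we take its indicator. Put $g_d(e,v)=\min\{f_d(e),v\}$.

{\em Types.} Consider finite acyclic FLTSs with values in $D$. All subformulas of $\varphi$ take values in $D$ there. Fix a finite automaton for each program of $\varphi$. The {\em type} of a state lists the values of the subformulas, including those inside tests, and the values that each modal subformula takes when its automaton is started in any other state. There are finitely many types. The {\em profile} of a state is the pair $(l,B)$ of its label and the set of triples (action, degree, type of the target) of its transitions. The profile determines the type. This follows by induction on subformulas, splitting each run at its first action.

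Take a variable $X_\ty$ for each type and the equations
\[
X_\ty=\bigvee_{(l,B)}\Bigl(\bigwedge_{p\in\Sigma_L}f_{l(p)}(p)\ \land\!\!\bigwedge_{(\lambda,d,\ty')\in B}\!\!\Diamond^{g_d}_\lambda X_{\ty'}\Bigr),
\]
where $(l,B)$ ranges over the profiles of states of type $\ty$. In a finite FLTS $\mS$ the least solution is reached in finitely many iterations. It satisfies $X_\ty(x)>a$ iff $x$, as a state of $r_a\mS$, simulates a state of type $\ty$ in some finite acyclic $D$-valued FLTS. From right to left, use induction on the height of that state. From left to right, use induction on the iteration, joining disjoint witnesses for the triples of $B$ under a new root labeled $l$.

Let $\chi_I$ be the disjunction of the components $X_\ty$ for which $\ty$ gives $\varphi$ a value above $m$. Solving the equations one variable at a time makes it an existential positive fixpoint formula. By Lemma~\ref{lem:acyclic}, preservation and \eqref{eq:round}, we have $\chi_I(x)>a$ iff $\varphi(x)>a$ for all but finitely many $a\in I$.

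Finally, let $h_I(v)$ be $0$ for $v\le\inf I$, and $\min\{v,\sup I\}$ otherwise. Then $h_I(\chi_I(x))=h_I(\varphi(x))$, and so $\varphi$ is equivalent to $\bigvee_I h_I(\chi_I)$.
\end{IEEEproof}

\begin{corollary}
Let $\otimes$ be continuous, and take preservation and equivalence over finite FLTSs. Positive fixpoint formulas express all formulas of \PDL\ preserved under simulations iff $\otimes=\min$. They never express all those preserved under directed simulations.
\end{corollary}

\section{Preservation between Arbitrary FLTSs and the Absence of a Syntax}\label{sec:all}

One could still hope to describe the preserved formulas of \PDL\ by a grammar of some other kind. This section rules that out for directed simulations between possibly infinite FLTSs, when $\otimes$ is continuous and is not $\min$. We state the result, construct a preserved formula for each well-founded tree, and show that no syntax covers all of them.

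\subsection{Analytic Sets of Formulas}

A formula is given by one of countably many shapes and a tuple of constants. So the formulas form a Polish space, a countable disjoint union of cubes $[0,1]^k$. A grammar with Borel side conditions on the constants defines a Borel, hence analytic, subset. The fragments of~\cite{NN} are examples. Formulas with rational constants are coded by natural numbers, and every recursively enumerable set of them is (lightface) $\Sigma^1_1$.

Call a formula {\em label-monotone} if raising the labels of a countable deterministic FLTS never lowers its values. A formula preserved under directed simulations between image-finite FLTSs is label-monotone, since the identity is then a directed simulation.

\begin{theorem}\label{th:nosyntax}
Let $\otimes$ be continuous and different from $\min$, and let $\mathcal F$ be an analytic set of label-monotone formulas of \PDL. There is a crisp formula $\Theta$ of \PDL\ such that:
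\begin{enumerate}
\item $\Theta$ is preserved under directed simulations between all FLTSs;
\item each $\psi\in\mathcal F$ differs from $\Theta$ by at least $1/2$ at some state of a countable deterministic FLTS.
\end{enumerate}
If $\otimes$ is the {\L}ukasiewicz or product t-norm and $\mathcal F$ is a $\Sigma^1_1$ set of formulas with rational constants, then $\Theta$ can be chosen with rational constants.
\end{theorem}

The proof takes the rest of the section. A {\em tree} is a non-empty prefix-closed subset of $\NN^*$. It is {\em well-founded} if it has no infinite branch. We use the following standard facts.
\begin{itemize}
\item[(F1)] A well-founded tree is well-ordered by the Kleene-Brouwer order, in which $s$ precedes $s'$ if it properly extends $s'$ or is smaller at the first difference~\cite{Ke}.
\item[(F2)] The set of well-founded trees is not analytic~\cite{Ke}. There is a uniformly recursive sequence of trees $T_e$ for which $\{e\mid T_e\text{ is well-founded}\}$ is not $\Sigma^1_1$~\cite{Mo}.
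\item[(F3)] Let $\kappa$ range over the Baire space. If $R(y,\kappa)$ is Borel, so is ``$R(y,\kappa)$ holds for comeager many $\kappa$'' \cite[Theorem~16.1]{Ke}. The same holds with $\Sigma^1_1$ in place of Borel~\cite{Ke73}.
\end{itemize}

\subsection{A Formula Preserved at Grounded States}

For crisp $\chi$, let $\blacklozenge_\alpha\chi=\triangle\dia{\alpha}\chi$ and $\blacksquare_\alpha\chi=\lnot\blacklozenge_\alpha\lnot\chi$. Thus $x\models\blacksquare_\alpha\chi$ iff there is a {\em threshold} $t\in[0,1)$ such that every $y$ with $\alpha(x,y)>t$ satisfies $\chi$. From now on,
\[ \alpha=\varrho\circ\sigma^*,\qquad\beta=\alpha\circ\alpha . \]
The relations $\beta^+$ and $\beta^*$ are $\otimes$-transitive. With \eqref{eq:lc} this gives the following {\em heredity} property: if $x\models\blacksquare_{\beta^+}\chi$ with threshold $t$, then every $y$ with $\beta^+(x,y)>t$ also satisfies $\blacksquare_{\beta^+}\chi$. The same holds for $\beta^*$.

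The {\em grounded} states of an FLTS form the least set $G$ with this closure property: if, for some $t<1$, all $y$ with $\beta^+(x,y)>t$ are in $G$, then $x\in G$. By minimality, every grounded state has such a $t$. Define
\begin{align*}
Q&=\triangle q, \qquad \eta=\lnot\triangle p\lor\blacklozenge_\alpha\blacksquare_\alpha Q,\\
\fm{ok}&=(Q\to\eta)\land(\eta\to Q),\\
\fm{clean}&=\blacksquare_{\beta^+}\fm{ok},\\
\fm{high}&=\blacklozenge_{\beta^*}(\fm{clean}\land Q\land\lnot\eta),\\
\Lambda&=\fm{high}\lor(\fm{clean}\land\lnot\eta).
\end{align*}
One may read $Q$ as the claimed value of a game position, and $\eta$ as the value recomputed from the claims below it. The formula $\fm{high}$ finds a claim that is too large and has no error below it. Accepting inputs that are locally too large is a familiar way to obtain monotonicity (see~\cite{Ku}). Here its correctness rests on well-founded induction.

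\begin{lemma}\label{lem:core}
If $\gamma$ is a crisp label-free formula that holds only at grounded states, then $\gamma\land\Lambda$ is preserved under directed simulations between all FLTSs.
\end{lemma}

\begin{IEEEproof}
Let $Z$ be a directed simulation. We first show that every grounded $x'$ has the following property.
\begin{itemize}
\item[$(*)$] If $Z(x,x')$, $x\models\fm{clean}$ and $x'\not\models\fm{high}$, then $x'\models\fm{clean}$ and $\eta(x')\le\eta(x)$.
\end{itemize}
By induction, assume $(*)$ for all $y'$ with $\beta^+(x',y')>t$, and assume the premises of $(*)$. By heredity we can enlarge $t<1$ so that all $y$ with $\beta^+(x,y)>t$ satisfy $\fm{ok}\land\fm{clean}$, and no $y'$ with $\beta^+(x',y')>t$ satisfies $\fm{high}$.

Call $(y,y')\in Z$ {\em near} if $\beta^+(x,y)>t$ and $\beta^+(x',y')>t$. For a near pair, $(*)$ gives $y'\models\fm{clean}$ and
\[ \eta(y')\le\eta(y)=Q(y)\le Q(y'). \]
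Since $y'$ satisfies $\fm{clean}$ and not $\fm{high}$, also $Q(y')\le\eta(y')$. Hence $y'\models\fm{ok}$ and $Q(y)=Q(y')$. By Lemma~\ref{lem:transfer}, every $y'$ with $\beta^+(x',y')>t$ belongs to a near pair. So $x'\models\fm{clean}$.

Suppose $x'\models\eta$. If $x'\models\lnot\triangle p$, the same holds at $x$. Otherwise take any $s<1$ with $s\otimes s>t$. There is $u'$ with $\alpha(x',u')>s$ that satisfies $\blacksquare_\alpha Q$, say with threshold $s'\ge s$. Lemma~\ref{lem:transfer} gives $u$ with $Z(u,u')$ and $\alpha(x,u)>s$. For every $y$ with $\alpha(u,y)>s'$ it also gives $y'$ with $Z(y,y')$ and $\alpha(u',y')>s'$. This pair is near, so $Q(y)=Q(y')=1$. Thus $u\models\blacksquare_\alpha Q$. As $s$ can be arbitrarily close to $1$, we get $x\models\eta$. This proves $(*)$.

Now let $Z(x,x')$ and $x\models\gamma\land\Lambda$. By Lemma~\ref{lem:transfer}, $x'\models\gamma$, so $x'$ is grounded. We may assume $x'\not\models\fm{high}$. Choose $t<1$ such that all $y'$ with $\beta^*(x',y')>t$ are grounded and fail $\fm{high}$. If $x\models\fm{high}$, some $y$ satisfying $\fm{clean}\land Q\land\lnot\eta$ is related to such a $y'$. By $(*)$, $y'$ satisfies the same conjunction, and hence $\fm{high}$, which is impossible. Therefore $x\models\fm{clean}\land\lnot\eta$, and by $(*)$ so does $x'$.
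\end{IEEEproof}

\subsection{Certifying Groundedness}

The arithmetic of the t-norm is used to force a value into a prescribed well-ordered set. For a tree $T$, let $\widehat T=T\cup\{sk\mid s\in T,\ k\in\NN\}$. It is well-founded if $T$ is.

Following Siegelmann and Sontag~\cite{SS}, code a finite or infinite word $w$ over $\{1,3\}$ by $\sum_i w_i4^{-i}$. For $s=s_1\ldots s_m\in\NN^*$, let $\#s$ be the code of $1^{s_1}3\cdots1^{s_m}3$. The map $\#$ strictly reverses the Kleene-Brouwer order. Moreover,
\begin{equation}\label{eq:gap}
\inf\{\#s'\mid s'\text{ properly extends }s\}>\#s ,
\end{equation}
since extending a word of length $j$ adds at least $4^{-j-1}$.

The {\em infinite name} of $T$ is the letter $1$ followed by the characteristic sequence of $T$, written over $\{1,3\}$ for a fixed effective enumeration of $\NN^*$. The tree $T_e$ of (F2) also has the {\em finite name} $31^e3$. Fix one deterministic machine with an output stack, an input stack and two work stacks, the latter serving as a Turing tape. Started with a name of $T$ on the input stack, it runs forever and enumerates $\widehat T$: the codes of its output stack at its visits to a distinguished control state are exactly the numbers $\#s$, $s\in\widehat T$.

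Represent a configuration by a point of $[0,1]^6$. The coordinates are the codes of the four stacks (output first), a rational number for the control state, and a clock that starts at $1$ and is halved at every step. A stack is empty, or has top letter $1$ or $3$, according as its code lies in $\{0\}$, $[\frac14,\frac12]$ or $[\frac34,1]$. Pushing and popping $j$ are the maps $u\mapsto(u+j)/4$ and $u\mapsto4u-j$. So one step is a partial map $f$ that is rational affine on each of finitely many disjoint closed rational boxes. Its graph is closed and is defined by a Boolean combination of linear inequalities with integer coefficients. So is the set $H$ of points with the distinguished control state.

Write all these inequalities with non-negative integer coefficients on both sides. Let $K\ge1$ bound the values of their sides when the variables range over $[0,1]$, and fix a scale $\iota$ on $[0,K]$. Put $r_i=\dia{\nu_i}1$ for $1\le i\le6$.

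\begin{lemma}\label{lem:range}
For every name $N$ of a tree $T$ there is a crisp label-free formula $\theta_N$, using only the actions $\tau,\nu_1,\ldots,\nu_6$, such that:
\begin{enumerate}
\item in any FLTS, $x\models\theta_N$ implies $r_1(x)=\iota(\#s)$ for some $s\in\widehat T$;
\item for each $s\in\widehat T$, some state of a finite deterministic FLTS over these actions satisfies $\theta_N$ and has $r_1=\iota(\#s)$.
\end{enumerate}
For a finite name and the {\L}ukasiewicz or product t-norm, the constants of $\theta_N$ can be taken rational.
\end{lemma}

\begin{IEEEproof}
Define points $z(x),z'(x)\in[0,1]^6$ by
\[ \iota(z_i(x))=r_i(x),\qquad \iota(z'_i(x))=(\dia{\tau}r_i)(x), \]
whenever the right-hand sides lie in $[\iota(1),\iota(0)]$. Definedness is expressed by comparisons. By \eqref{eq:scale}, so is each of the inequalities above in the coordinates of $z(x)$ and $z'(x)$: replace sums by $\otimes$-products, replace a constant term $k$ by $\iota(k)$, and reverse the inequality.

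Let $z^N$ be the initial configuration. Let $\fm{init}$ say that $z(x)=z^N$, that is, $r_i=\iota(z^N_i)$ for all $i$. Let $\fm{step}$ say that $z(x)$ and $z'(x)$ are defined, that $f(z'(x))=z(x)$, and that $\dia{\tau}r_i$ and $[\tau]r_i$ are equal for all $i$. Let $\fm{out}$ say that $z(x)$ is defined, lies in $H$, and has $z_6(x)>0$. Put
\[ \theta_N=\fm{out}\land\triangle\dia{(\fm{step}?\circ\tau)^*}\fm{init}. \]
For a finite name, $z^N$ is rational, and all constants are rational in the {\L}ukasiewicz case. In the product case \eqref{eq:scale} holds without a bound. There we express $\fm{init}$ by equations with integer coefficients, so only $0$ and constants $2^{-k}$, $k\in\NN$, occur.

For (2), take the least $m$ such that $f^m(z^N)$ is in $H$ and has first coordinate $\#s$. Form a $\tau$-path $x_0,\ldots,x_m$ with degrees $1$, and give $x_j$ a $\nu_i$-loop of degree $\iota(f^{m-j}(z^N)_i)$ for each $i$. Then $x_0$ is as required. We call this FLTS the {\em certificate} of $s$.

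For (1), let $x\models\theta_N$. The supremum in $\theta_N$ need not be attained. However, for each $t<1$ there is a $\tau$-path $x=x_0,\ldots,x_m$ with degrees above $t$, with $\fm{step}$ true before $x_m$ and $\fm{init}$ true at $x_m$. For $j<m$, the common value $v$ of $\dia{\tau}r_i$ and $[\tau]r_i$ at $x_j$ satisfies
\[ t\otimes v\le r_i(x_{j+1}),\qquad t\otimes r_i(x_{j+1})\le v . \]
By uniform continuity of $\otimes$ and $\iota^{-1}$,
\[ \|z(x_{j+1})-z'(x_j)\|_\infty\le\varepsilon(t),\quad\text{where }\varepsilon(t)\to0\text{ as }t\to1 . \]
In particular, $z_6(x_{j+1})\ge2z_6(x_j)-\varepsilon(t)$. Once $\varepsilon(t)\le z_6(x)/2$, the clock grows by a factor of at least $3/2$ at each step of the path. So $m$ stays bounded as $t\to1$.

Pass to a sequence of paths, with $t\to1$, along which $m$ is constant and each $z(x_j)$ converges to some $y_j$. Then $y_0=z(x)$ and $y_m=z^N$. Since the graph of $f$ is closed, $y_j=f(y_{j+1})$. Thus $z(x)=f^m(z^N)\in H$, and its first coordinate is $\#s$ for some $s\in\widehat T$.
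\end{IEEEproof}

Define
\[ \gamma_N=\blacksquare_{\beta^*}\bigl(\theta_N\land\cmp{\dia{\beta^+}r_1<r_1}\bigr),\qquad \Theta_N=\gamma_N\land\Lambda . \]

\begin{lemma}\label{lem:wf}
If $N$ names a well-founded tree $T$, then $\Theta_N$ is preserved under directed simulations between all FLTSs.
\end{lemma}

\begin{IEEEproof}
By (F1), the set $W=\{\iota(\#s)\mid s\in\widehat T\}$ is well-ordered. If $x\models\gamma_N$, then $r_1(x)\in W$ by Lemma~\ref{lem:range}. We show by induction on this value that $x$ is grounded. By \eqref{eq:lc} and heredity, there is $t<1$ such that $t\otimes r_1(x)>(\dia{\beta^+}r_1)(x)$ and every $y$ with $\beta^+(x,y)>t$ satisfies $\gamma_N$. The first condition forces $r_1(y)<r_1(x)$ for these $y$. So they are grounded, and hence so is $x$. Now apply Lemma~\ref{lem:core}.
\end{IEEEproof}

\subsection{Incompleteness of Analytic Sets of Formulas}

Fix a recursive $\pi:\NN\to\NN$ that takes every value infinitely often. For a word $u=j_1k_1\ldots j_mk_m$ of even length, put $\bar u=\pi(k_1)\ldots\pi(k_m)$. Call $u$ {\em terminal} if it has even length and $\bar u\notin T$.

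For a name $N$ of $T$, a function $\kappa:\NN^*\to\NN$ and $b\in\{0,1\}$, we define a deterministic FLTS $\mS(N,\kappa,b)$. Its state set is $\NN^*\times\NN$. We identify $(u,0)$ with $u$, and the empty word is the {\em root}. The transitions are the following.
\begin{itemize}
\item Each non-terminal $u$ has a $\varrho$-transition of degree $1$ to $u0$.
\item Each $uk$ has a $\sigma$-transition of degree $1$ to $u(k+1)$.
\item If $u$ has even length and $\bar u\in\widehat T$, the states $(u,0),\ldots,(u,m)$ carry the certificate of $\bar u$.
\end{itemize}
The label $q$ has the value $b$ at the root, and
\[
q(uk)=\begin{cases}
q(u)&\text{if }k=\kappa(u),\\
0&\text{if $k\ne\kappa(u)$ and $|u|$ is even},\\
1&\text{if $k\ne\kappa(u)$ and $|u|$ is odd}.
\end{cases}
\]
We put $p(u)=1-q(u)$ for terminal $u$, and $p(u)=1$ for other words. All remaining label values are $0$. Write $\psi[N,\kappa,b]$ for the value of $\psi$ at the root.

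\begin{lemma}\label{lem:value}
$\Theta_N[N,\kappa,b]=1-b$.
\end{lemma}

\begin{IEEEproof}
The program $\alpha$ leads from a non-terminal word to its children, and from a terminal word nowhere. So $\beta^*$ reaches from the root exactly the words $u$ of even length with $\bar u\in\widehat T$. They satisfy $\theta_N$, and $r_1(u)=\iota(\#\bar u)>0$. By \eqref{eq:gap}, the root satisfies $\gamma_N$.

If such a $u$ is terminal, then $\eta(u)=1-p(u)=q(u)$. Otherwise,
\[ \eta(u)=\max\nolimits_j\min\nolimits_k q(ujk)=\max\nolimits_j q(uj)=q(u). \]
Hence the root satisfies $\fm{clean}$, fails $\fm{high}$, and has $\eta=b$.
\end{IEEEproof}

The functions $\kappa$, with the product topology, form a copy of the Baire space.

\begin{lemma}\label{lem:couple}
Suppose $T$ has an infinite branch. Then every comeager set contains $\kappa_0$ and $\kappa_1$ such that $\mS(N,\kappa_1,1)$ arises from $\mS(N,\kappa_0,0)$ by raising labels.
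\end{lemma}

\begin{IEEEproof}
Let the set contain $\bigcap_nU_n$, with each $U_n$ dense and open, and fix a branch of $T$. We build $\kappa_0,\kappa_1$ from finite partial functions, together with a path $u_0,u_1,\ldots$ from the root of $\NN^*$. Before stage $i$, the two partial functions coincide outside $\{u_0,\ldots,u_{i-1}\}$ and are undefined at $u_i$ and its extensions.

At stage $i=2n+b$, with $b\in\{0,1\}$, extend $\kappa_b$ finitely so that it is defined at the $n$-th word and all its total extensions lie in $U_n$. Copy the new values outside $\{u_0,\ldots,u_i\}$ to $\kappa_{1-b}$. Choose $k$ such that neither function is defined at $u_ik$ or any of its extensions. If $i$ is odd, also require $\pi(k)$ to be the next entry of the branch; infinitely many $k$ have this property. Put $u_{i+1}=u_ik$ and $\kappa_{1-b}(u_i)=k$. The invariant is maintained, and the limits $\kappa_0,\kappa_1$ are total and lie in every $U_n$.

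The function $\kappa_0$ follows the path at odd lengths, so $q=0$ along the path in $\mS(N,\kappa_0,0)$. The function $\kappa_1$ follows it at even lengths, so $q=1$ along it in $\mS(N,\kappa_1,1)$. In both systems, a child of $u_i$ off the path has $q=0$ for even $i$ and $q=1$ for odd $i$. As $\kappa_0$ and $\kappa_1$ agree off the path, so do the values of $q$. No $u_i$ is terminal, so the values of $p$ agree everywhere. The transitions depend only on $N$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:nosyntax}]
Say that $\psi$ {\em solves} $N$ if
\begin{equation}\label{eq:solve}
\psi[N,\kappa,0]>1/2>\psi[N,\kappa,1]
\end{equation}
for comeager many $\kappa$. If a label-monotone $\psi$ solves $N$, the tree named by $N$ is well-founded. Otherwise Lemma~\ref{lem:couple} would give
\[ 1/2<\psi[N,\kappa_0,0]\le\psi[N,\kappa_1,1]<1/2 . \]

Identify trees with their infinite names. Each degree and label of $\mS(N,\kappa,b)$ is a Borel function of $(N,\kappa)$. Values of formulas arise from these and the constants by Borel connectives and countable suprema and infima. So \eqref{eq:solve} is Borel in $(\psi,N,\kappa)$. By (F3), the set of trees solved by some $\psi\in\mathcal F$ is analytic. It contains only well-founded trees, so by (F2) it omits some well-founded tree, with name $N$.

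Take $\Theta=\Theta_N$. It is preserved by Lemma~\ref{lem:wf}. Each $\psi\in\mathcal F$ violates \eqref{eq:solve} for some $\kappa$, and then Lemma~\ref{lem:value} gives the difference of at least $1/2$.

For the last assertion use the finite names of the trees $T_e$. The degrees are now uniformly computable reals, and the labels are computable from $e$ and $\kappa$. By induction on a formula $\psi$ with rational constants, the comparisons of its values with rationals are arithmetical in $(e,\kappa)$, with a definition computable from $\psi$. Hence \eqref{eq:solve} is $\Delta^1_1$ in $(\psi,e,\kappa)$. By (F3), the set of $e$ whose name is solved by a member of $\mathcal F$ is $\Sigma^1_1$. By (F2) it omits some $e$ with $T_e$ well-founded. We finish as before, and the constants of $\Theta$ are rational by Lemma~\ref{lem:range}.
\end{IEEEproof}

\begin{corollary}\label{cor:syntax}
Let $\otimes$ be continuous. Take preservation under directed simulations and equivalence either both over all FLTSs or both over image-finite FLTSs.
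\begin{enumerate}
\item Some analytic set of preserved formulas of \PDL\ contains an equivalent of every preserved formula iff $\otimes=\min$.
\item For the {\L}ukasiewicz and product t-norms, in the language with rational constants, no recursively enumerable set of preserved formulas does so.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The negative statements follow from Theorem~\ref{th:nosyntax}. For $\otimes=\min$, applying an increasing bijection of $[0,1]$ to the constants of a formula does not affect preservation. These bijections have finitely many orbits on $[0,1]^k$, all Borel. So the set of all preserved formulas is itself Borel.
\end{IEEEproof}

\section{Conclusions}\label{sec:conc}

The logical preorders of~\cite{NN} on finite FLTSs are independent of the t-norm, but expressive completeness is not. Among continuous t-norms, only the G\"odel one gives positive fixpoint equivalents to all formulas preserved under simulations between finite FLTSs. For directed simulations between finite FLTSs, no left-continuous t-norm does. Over arbitrary or image-finite FLTSs and for a continuous t-norm other than the G\"odel one, no analytic fragment of \PDL\ captures preservation under directed simulations.

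Some cases are not settled here. Theorem~\ref{th:nosyntax} uses infinite FLTSs and both transition conditions, so it does not decide whether an effective syntax exists over finite FLTSs, or for simulations. For the G\"odel t-norm, Theorem~\ref{th:godel} produces fixpoint formulas rather than formulas of \PDL, and the Borel set in Corollary~\ref{cor:syntax} is not given by a grammar.

\end{document}
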